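# A short proof of the Grigoletto–Ticozzi theorem on quantum feedback switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grigoletto and Ticozzi proposed a switching feedback law for continuously monitored, finite-dimensional quantum systems. Their main theorem assumes that every available generator leaves the target subspace invariant and that a convex combination of the generators stabilizes it. It states that, for suitable non-chattering switching times and a correctly initialized filter, the target is globally asymptotically stable in mean and almost surely. We give a short, self-contained proof, based on one compactness argument and one telescoping sum. It covers every admissible linear Lyapunov function and all sufficiently short dwell times. It also avoids a supermartingale claim made in earlier proofs, which we show can fail.

## I. INTRODUCTION

Preparing a prescribed state or subspace is a basic task in quantum technologies, and continuous measurements make it possible to approach it by feedback (see [1], [2] for reviews). One option is to let the controller switch among a few dissipative dynamics. Scaramuzza and Ticozzi [3] studied this in open loop. Grigoletto and Ticozzi [4] closed the loop: at each switching time, their controller activates the generator along which a linear function $V$ of the filtered state decreases fastest. Their main result [4, Theorem 2] is that this law stabilizes the target in mean and almost surely, for suitable dwell times, if all generators leave the target invariant and a convex combination of them stabilizes it.

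The proof in [4] takes $V$ from a perturbed Perron–Frobenius construction [5]. It then bounds the dwell time by a mean value estimate on reduced generators and invokes a generalized Barbalat lemma. The simplest proof we know of is the later one by Liang, Grigoletto and Ticozzi [6, Theorems 3.2 and 3.8, Corollary 3.6]. It uses Grönwall's inequality in place of Barbalat's lemma and gives exponential rates. It still needs the Perron–Frobenius construction, the block structure of the generators, and a lower bound on the exit times of an auxiliary hysteresis law.

In this paper we prove the theorem without these tools. We follow two quantities: $V$, and the population $q$ outside the target. Invariance makes $q$ a supermartingale under any switching. By compactness, each dwell interval lowers the expectation of $V$ by at least a constant times its length times the expectation of $q$. Since $V\ge0$, the limit of $q$ must vanish.

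The theorem is that of [4], and only the proof is offered as new. Its ingredients have precedents. The supermartingale property of $q$ for a fixed generator is [5, Lemma 3.1]. Pairing a Lyapunov function with a second, monotone observable appears in [7] for a single semigroup. Using homogeneity to obtain a fixed sampling rate is familiar from deterministic control [8], and compactness is used away from the target in [4, Theorem 3] to obtain practical stability.

Section II sets up the model and lists the standard facts we use. Sections III-A and III-B contain the whole proof, and Section III-C adds explicit dwell times and rates. Section IV shows by example that $V$ itself need not be a supermartingale, contrary to a step in the proofs of [4] and [6].

## II. PROBLEM DEFINITION

Let $\mathcal H$ be a finite-dimensional Hilbert space and $\mathfrak D(\mathcal H)$ its set of density operators. The filtered state obeys the stochastic master equation (SME)

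$$d\rho_t=\mathcal L_{j(t)}(\rho_t)\,dt+\mathcal G_C(\rho_t)\,dW_t, \tag{1}$$

where $W$ is a Wiener process for the filtration $(\mathcal F_t)$, $j(t)\in\{1,\dots,m\}$ is the control, and

$$\begin{aligned}
\mathcal L_j(\rho)&=-i[H_j,\rho]+\mathcal D_{L_j}(\rho)+\mathcal D_C(\rho),\\
\mathcal D_A(\rho)&=A\rho A^\dagger-\tfrac12\{A^\dagger A,\rho\},\\
\mathcal G_C(\rho)&=C\rho+\rho C^\dagger-\operatorname{tr}\big((C+C^\dagger)\rho\big)\rho .
\end{aligned}$$

As in [4, Theorem 2], the controller has access to the solution of (1), that is, the filter is correctly initialized. We write $\hat\rho_t=\mathbb E[\rho_t]$, $\mathcal L^\dagger$ for the dual of $\mathcal L$ under the trace, and $\|\cdot\|$ for the operator norm.

Deterministic times $0=t_0<t_1<\cdots$ are *non-chattering* if $\inf_k(t_{k+1}-t_k)>0$. On $[t_k,t_{k+1})$ the control takes an $\mathcal F_{t_k}$-measurable value $j_k$.

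Besides Itô calculus, the proof uses three textbook facts.

- If $\mathcal L$ is a convex combination of the $\mathcal L_j$ and $t\ge0$, then $e^{t\mathcal L}$ maps states to states. Equivalently, $e^{t\mathcal L^\dagger}$ preserves positivity and fixes $I$ [9].
- For fixed $j$, the SME has a unique strong solution, which is continuous and stays in $\mathfrak D(\mathcal H)$ [10, Ch. 5]. Switched solutions are obtained by concatenation.
- A bounded continuous supermartingale converges almost surely and in $L^1$ [11, Ch. II].

The noise enters only through the identity

$$\mathbb E[\rho_t\mid\mathcal F_s]=e^{(t-s)\mathcal L_{j_k}}\rho_s,\qquad t_k\le s\le t\le t_{k+1}. \tag{2}$$

It holds because $u\mapsto e^{(t-u)\mathcal L_{j_k}}\rho_u$ has differential $e^{(t-u)\mathcal L_{j_k}}\mathcal G_C(\rho_u)\,dW_u$, with bounded adapted integrand, and is therefore a martingale on $[s,t]$.

The target is a proper nonzero subspace $\mathcal H_S$ with orthogonal projector $P$. Set

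$$Q=I-P,\qquad q(\rho)=\operatorname{tr}(Q\rho),\qquad \mathcal I_S=\{\rho\in\mathfrak D(\mathcal H):q(\rho)=0\}.$$

The target is *invariant* for $\mathcal L$ if $e^{t\mathcal L}\mathcal I_S\subseteq\mathcal I_S$ for all $t\ge0$. Following [4], it is *globally asymptotically stable* (GAS) *in mean* if $\|\hat\rho_t-P\hat\rho_tP\|_1\to0$ for every $\rho_0$. It is GAS *almost surely* (a.s.) if $\|\rho_t-P\rho_tP\|_1\to0$ a.s. for every $\rho_0$.

Both notions can be read off $q$, since every state satisfies

$$q(\rho)\le\|\rho-P\rho P\|_1\le2\sqrt{q(\rho)}. \tag{3}$$

The first bound follows from $q(\rho)=\operatorname{tr}(Q(\rho-P\rho P))$. For the second, write $\rho-P\rho P=Q\rho+P\rho Q$. By Cauchy–Schwarz, each term has trace norm at most $\|Q\rho^{1/2}\|_2\|\rho^{1/2}\|_2=\sqrt{q(\rho)}$.

**Switching control problem.** Choose non-chattering times $t_k$ and indices $j_k$ that make $\mathcal H_S$ GAS for (1), in mean and a.s.

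## III. CONTROL STRATEGY

We first recall the assumptions of [4] and construct a Lyapunov function. We then state the feedback law and prove the theorem.

### A. Control assumptions

**Assumption 1.** The target is invariant for every $\mathcal L_j$, and it is GAS in mean for $\frac{d}{dt}\hat\rho_t=\mathcal L_c(\hat\rho_t)$, for some convex combination $\mathcal L_c=\sum_j\alpha_j\mathcal L_j$.

**Assumption 2.** There is a function $V(\rho)=\operatorname{tr}(K\rho)$, with $K\ge0$ and $\ker K=\mathcal H_S$, such that $\min_jV(\mathcal L_j\rho)<0$ for every state $\rho\notin\mathcal I_S$, and $V(\mathcal L_j\rho)=0$ for some $j$ whenever $\rho\in\mathcal I_S$.

Let $\mathcal R$ be the real vector space of Hermitian operators that annihilate $\mathcal H_S$. Each $A\in\mathcal R$ satisfies

$$A=QAQ,\qquad A\le\|A\|\,Q .$$

All we need from invariance is the following standard observation (compare [12] and [5, Propositions 2.4 and 2.5]).

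**Lemma 1.** *If the target is invariant for $\mathcal L_j$, then $\mathcal L_j^\dagger$ and $e^{t\mathcal L_j^\dagger}$ map $\mathcal R$ into itself, and $e^{t\mathcal L_j^\dagger}(Q)\le Q$ for all $t\ge0$.*

*Proof.* Let $0\le A\in\mathcal R$ and $B=e^{t\mathcal L_j^\dagger}(A)\ge0$. For a unit vector $|\psi\rangle\in\mathcal H_S$, invariance gives

$$\langle\psi|B|\psi\rangle=\operatorname{tr}\big(A\,e^{t\mathcal L_j}(|\psi\rangle\langle\psi|)\big)=0.$$

Hence $B|\psi\rangle=0$, so $B\in\mathcal R$. The positive elements span $\mathcal R$, so $e^{t\mathcal L_j^\dagger}$ preserves $\mathcal R$, and so does its derivative at $t=0$. For $A=Q$ we also have $0\le B\le I$, whence $B\le\|B\|Q\le Q$. ∎

To obtain $V$ we use the classical device of integrating along trajectories.

**Proposition 1.** *Assumption 1 implies Assumption 2.*

*Proof.* Let $A_t=e^{t\mathcal L_c^\dagger}(Q)\ge0$. By Lemma 1, $\mathcal L_c^\dagger$ preserves $\mathcal R$, so $A_t\in\mathcal R$. By (3), $\operatorname{tr}(A_t\rho)=q(e^{t\mathcal L_c}\rho)\to0$ for every state, so $A_t\to0$. Choose $T>0$ with $A_T\le Q/2$ and set

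$$K=\int_0^TA_t\,dt .$$

Then $0\le K\in\mathcal R$, and $\ker K=\mathcal H_S$ because $A_t$ is continuous and $A_0=Q$. Since $\mathcal L_c^\dagger(K)=A_T-Q\le-Q/2$,

$$\min_jV(\mathcal L_j\rho)\le V(\mathcal L_c\rho)\le-q(\rho)/2 .$$

Finally, $V(\mathcal L_j\rho)=0$ on $\mathcal I_S$, because $\mathcal L_j^\dagger(K)\in\mathcal R$. ∎

### B. Measurement-based switching control

**Definition 1** (Measurement-based switching law [4]). Given $V$ as in Assumption 2 and a non-chattering sequence $\{t_k\}$, apply on $[t_k,t_{k+1})$ the index

$$j_k\in\arg\min_jV(\mathcal L_j\rho_{t_k}).$$

Ties are broken by any $\mathcal F_{t_k}$-measurable rule.

**Theorem 1.** *Suppose that the target is invariant for every $\mathcal L_j$, and let $V$ be any function as in Assumption 2. Then there is $\tau>0$ such that, for every non-chattering sequence with $t_{k+1}-t_k\le\tau$ for all $k$, the measurement-based law makes $\mathcal H_S$ GAS in mean and a.s.*

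*In particular, under Assumption 1 such a $V$ exists, and the conclusion holds for the non-chattering sequence $t_k=k\tau$.*

The last sentence follows from the first part and Proposition 1, and it contains [4, Theorem 2].

*Proof. Step 1: one interval.* We claim that there are $\gamma,\tau>0$ such that, for every state $\rho$ and every $j\in\arg\min_iV(\mathcal L_i\rho)$,

$$V(e^{h\mathcal L_j}\rho)\le V(\rho)-\gamma h\,q(\rho),\qquad 0\le h\le\tau. \tag{4}$$

By Lemma 1, the operators $Q$, $K$, $\mathcal L_i^\dagger(K)$ and $e^{h\mathcal L_j^\dagger}(K)$ all lie in $\mathcal R$. So the set of minimizers and the inequality (4) depend on $\rho$ only through $Q\rho Q$, and neither is affected by multiplying $Q\rho Q$ by a positive number. If $Q\rho Q=0$, then (4) reads $0\le0$. We may therefore assume that $\rho=Q\rho Q$ and $q(\rho)=1$.

The pairs $(\rho,j)$, with $\rho$ such a state and $j$ a minimizer, form a compact set. On this set the continuous function $V(\mathcal L_je^{s\mathcal L_j}\rho)$ is negative at $s=0$, by Assumption 2. By compactness and uniform continuity, there are $\gamma,\tau>0$ such that it is at most $-\gamma$ on the whole set for $0\le s\le\tau$. Integrating over $s\in[0,h]$ gives (4).

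*Step 2: summation.* Let $x_t=q(\rho_t)\in[0,1]$. By (2) and Lemma 1, $\mathbb E[x_t\mid\mathcal F_s]\le x_s$ when $s\le t$ lie in the same interval $[t_k,t_{k+1}]$. By the tower property this holds for all $s\le t$. Thus $x_t$ is a bounded continuous supermartingale. It converges a.s. to some $x_\infty\ge0$, and $\mathbb E[x_t]$ decreases to $\mathbb E[x_\infty]$.

By (2) and (4),

$$\mathbb E[V(\rho_{t_{k+1}})]\le\mathbb E[V(\rho_{t_k})]-\gamma\,(t_{k+1}-t_k)\,\mathbb E[x_{t_k}].$$

Summing over $k<n$ and using $\mathbb E[x_{t_k}]\ge\mathbb E[x_\infty]$, we obtain

$$0\le\mathbb E[V(\rho_{t_n})]\le V(\rho_0)-\gamma\,t_n\,\mathbb E[x_\infty].$$

Since $t_n\to\infty$, this forces $\mathbb E[x_\infty]=0$. Hence $q(\rho_t)\to0$ a.s. and $q(\hat\rho_t)=\mathbb E[x_t]\to0$. By (3), the target is GAS a.s. and in mean. ∎

*Remark (the measurement operator).* The theorem applies to any $C$ for which its hypotheses hold, including the choice $C=K$ of [4]. If Assumption 1 is known for the driving terms alone ($C=0$), one can build $K$ from them and then set $C=K$. Indeed, the map $\mathcal D_K^\dagger(A)=KAK-\frac12\{K^2,A\}$ annihilates $K$, so Assumption 2 persists. It also preserves $\mathcal R$, so $e^{t\mathcal L_j^\dagger}(Q)$ remains in $\mathcal R$, which means that the target remains invariant.

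### C. On dwell times and convergence speed

Nothing in this subsection is needed for Theorem 1. We record that the same argument gives the stronger forms of stability considered in [6].

Since $x_t$ is a nonnegative supermartingale, $\mathbb E[x_t]\le x_0$, and the maximal inequality [11, Ch. II] gives

$$\mathbb P\Big(\sup_{t\ge s}x_t\ge a\Big)\le\mathbb E[x_s]/a,\qquad a>0. \tag{5}$$

With (3), these bounds give Lyapunov stability in mean and in probability. For explicit constants, define

$$\gamma_0=-\max_{\rho\in\mathfrak D(\mathcal H)\cap\mathcal R}\ \min_jV(\mathcal L_j\rho),\qquad M=\max_j\big\|(\mathcal L_j^\dagger)^2(K)\big\| .$$

Assumption 2 and compactness give $\gamma_0>0$. For the $K$ of Proposition 1, $\gamma_0\ge1/2$.

**Proposition 2.** *Under the hypotheses of Theorem 1, its conclusion holds for any $\tau>0$ with $M\tau<2\gamma_0$. For dwell times at most $\tau$, and with $\lambda=(\gamma_0-M\tau/2)/\|K\|$,*

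$$\mathbb E[V(\rho_t)]\le e^{-\lambda t}V(\rho_0),\qquad\limsup_{t\to\infty}\tfrac1t\log q(\rho_t)\le-\lambda\quad\text{a.s.}$$

*Proof.* For the pairs $(\rho,j)$ in the compact set of Step 1, the function $f(s)=V(e^{s\mathcal L_j}\rho)$ satisfies $f'(0)\le-\gamma_0$ and $f''\le M$. Taylor's formula gives (4) with $\gamma=\gamma_0-M\tau/2$.

Since $V\le\|K\|q$, the right side of (4) is at most $e^{-\lambda h}V(\rho)$. Iterating with (2) gives the first bound.

Since $\ker K=\mathcal H_S$, we have $K\ge\kappa Q$ for some $\kappa>0$. For $0<\mu<\lambda$, inequality (5) then yields

$$\mathbb P\Big(\sup_{t\ge n}x_t\ge e^{-\mu n}\Big)\le\kappa^{-1}V(\rho_0)\,e^{-(\lambda-\mu)n}.$$

The second bound follows from the Borel–Cantelli lemma, on letting $\mu\uparrow\lambda$. ∎

## IV. APPLICATION TO A THREE-LEVEL SYSTEM

The proofs of [4, Theorem 2] and [6, Theorem 3.8] obtain almost sure convergence by asserting that $V(\rho_t)$, or an exponentially weighted version of it, is a supermartingale in continuous time. However, the noise can move the state, before the next switching time, to a region where the active generator increases $V$. The following example shows that this happens however short the dwell time is. It is the reason why Step 2 uses $q$.

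Let $\mathcal H=\operatorname{span}\{|0\rangle,|1\rangle,|2\rangle\}$ and $\mathcal H_S=\operatorname{span}\{|0\rangle\}$. Take $H_1=H_2=0$ and

$$L_1=|2\rangle\langle1|+|0\rangle\langle2|,\qquad L_2=|0\rangle\langle1|,\qquad C=K=\operatorname{diag}(0,1,2).$$

These operators annihilate $|0\rangle$, so the target is invariant. Moreover,

$$\mathcal L_1^\dagger(K)=\operatorname{diag}(0,1,-2),\qquad\mathcal L_2^\dagger(K)=\operatorname{diag}(0,-1,0).$$

For $\alpha=(1/3,2/3)$ we get $\mathcal L_c^\dagger(K)=-K/3$. Thus Assumptions 1 and 2 hold, and $K$ is an exact eigen-operator of $\mathcal L_c^\dagger$. Here $\gamma_0=1/2$ and $M=3$, so Proposition 2 applies with any $\tau<1/3$.

**Proposition 3.** *In this example, let $\rho_0=\operatorname{diag}(0,1/3,2/3)$ and apply the measurement-based law with any non-chattering sequence. Then $e^{\beta t}V(\rho_t)$ is not a supermartingale for any $\beta\ge0$.*

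*Proof.* Since $V(\mathcal L_1\rho_0)=-1<-1/3=V(\mathcal L_2\rho_0)$, the law selects $j_0=1$. On $[0,t_1]$ the state stays diagonal. With $V_t=V(\rho_t)\le2$, its entries satisfy

$$dp_1=-p_1\,dt+2(1-V_t)p_1\,dW,\qquad dp_2=(p_1-p_2)\,dt+2(2-V_t)p_2\,dW.$$

In particular $p_1>0$. By Itô's formula, the ratio $r=p_2/p_1$ solves

$$dr=\big(1+4(V_t-1)r\big)\,dt+2r\,dW,\qquad r_0=2.$$

Therefore $r_s=e^{Z_s}\big(2+\int_0^se^{-Z_u}du\big)$, where $Z_s=2W_s+\int_0^s(4V_u-6)\,du$. Fix $s\in(0,t_1)$. Using $V_u\le2$,

$$r_s\le2e^{2W_s+2s}+\int_0^se^{2(W_s-W_u)+2(s-u)}\,du .$$

The right side is continuous in the path $W$ for the uniform norm, and it tends to $0$ along the paths $W_u=-Nu$ as $N\to\infty$. Wiener measure gives positive mass to every uniform neighborhood of such a path. Hence the event $E=\{r_s<1/2\}\in\mathcal F_s$ has positive probability.

On $E$ we have $V(\mathcal L_1\rho_s)=p_1(s)(1-2r_s)>0$. By (2), the function $t\mapsto\mathbb E[\mathbf 1_E\,e^{\beta t}V(\rho_t)]$ has a strictly positive right derivative at $t=s$, which is impossible for a supermartingale. ∎

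The example concerns only this step of the earlier arguments. The stabilization theorem of [4] holds as stated, by Theorem 1.

## REFERENCES

[1] C. Altafini and F. Ticozzi, "Modeling and control of quantum systems: An introduction," *IEEE Trans. Autom. Control*, vol. 57, no. 8, pp. 1898–1917, 2012.

[2] W. Liang, J. Zhang, G. Guo, and D. Dong, "Measurement-based feedback of open quantum systems: A control-theoretic review and tutorial," arXiv:2609.06111, 2026.

[3] P. Scaramuzza and F. Ticozzi, "Switching quantum dynamics for fast stabilization," *Phys. Rev. A*, vol. 91, 2015; arXiv:1502.07262.

[4] T. Grigoletto and F. Ticozzi, "Stabilization via feedback switching for quantum stochastic dynamics," *IEEE Control Syst. Lett.*, 2022; arXiv:2012.08712. We refer to the arXiv text.

[5] T. Benoist, C. Pellegrini, and F. Ticozzi, "Exponential stability of subspaces for quantum stochastic master equations," *Ann. Henri Poincaré*, vol. 18, pp. 2045–2074, 2017; arXiv:1512.00732.

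[6] W. Liang, T. Grigoletto, and F. Ticozzi, "Dissipative feedback switching for quantum stabilization," *Automatica*, 2024; arXiv:2209.11709. Numbering and comments refer to the arXiv version titled "Switching stabilization of quantum stochastic master equations."

[7] Y. Pan, H. Amini, Z. Miao, J. Gough, V. Ugrinovskii, and M. R. James, "Heisenberg picture approach to the stability of quantum Markov systems," arXiv:1405.6770, 2014.

[8] L. Grüne, "Homogeneous state feedback stabilization of homogenous systems," *SIAM J. Control Optim.*, vol. 38, no. 4, pp. 1288–1308, 2000.

[9] R. Alicki and K. Lendi, *Quantum Dynamical Semigroups and Applications*. Springer, 1987.

[10] A. Barchielli and M. Gregoratti, *Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case*. Springer, 2009.

[11] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

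[12] F. Fagnola and R. Rebolledo, "Subharmonic projections for a quantum Markov semigroup," *J. Math. Phys.*, vol. 43, pp. 1074–1082, 2002.
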